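\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\sK}{\mathsf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

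\title{Minimax Change-Point Detection for Cubic Densities\\
via a One-Sided Bohnenblust--Hille Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Chen detect changes in the degree-three Legendre projection of a density on $[-1,1]^d$ when the jump is a low-rank orthogonally decomposable tensor. Unless the jump is aligned with the coordinates, their guarantee needs at least order $d^{3/2}$ observations and a nonconvex optimization. We determine what is possible with no structural assumption on the jump when the projections are bounded below. This class contains every cubic polynomial density. The minimax sample size for detecting a jump of size $\kappa$ is, up to constants,
\[
 \min\{d\kappa^{-4},\ d^{3/2}\kappa^{-2}\}.
\]
For $\kappa\ge d^{-1/4}\log^5d$, a polynomial-time procedure attains this boundary and localizes the change to within $O(\kappa^{-2})$. We also determine the minimax localization and estimation errors up to logarithms. The squared estimation error is $\sqrt{d/n}$ for $d\le n\le d^2$, is $n^{-1/4}$ for $d^2\le n\le d^4$, and is $d^3/n$ thereafter.

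The upper bounds come from a one-sided form of the Bohnenblust--Hille inequality. The classical inequality fails for nonnegative cubics by a power of $d$. It holds up to $\log^3d$ once the coordinate basis is supplemented by the eigenvectors of the quadratic part. The lower bounds come from an explicit family of cubic densities in which these eigenvectors stay hidden until $n\asymp d\kappa^{-4}$.
\end{abstract}

\section{Introduction}

A change in third-order structure can involve any of order $d^3$ coefficients. \citet{ZC} arrange the Legendre coefficients of degree at most three into a symmetric tensor $A(f)$ and assume that its jump is orthogonally decomposable (odeco) of rank $r$. For bounded densities and jump size $\kappa$, their guarantee requires a spacing of order at least
\[
 rd\kappa^{-2}+\sqrt r\,d^{3/2}\kappa^{-1}.
\]
The dimension dependence becomes logarithmic for jumps that are diagonal in the coordinate basis. Their single-change simulations use such jumps with $n=60d$, and they caution that unrestricted tensor directions may need more than a linear number of observations. Their lower bound, $\kappa^{-2}$ for localization, does not involve $d$.

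Every density in their experiments and in their lower bound is itself a cubic polynomial. We ask how far the results can be improved on the class of all such densities, and more generally whenever the degree-three projection is bounded below. No rank, sparsity or decomposability is assumed.

Nonnegativity turns out to supply the missing structure. The odd part of a nonnegative cubic is dominated by its even part, which is only quadratic. We show that the cubic part must then be concentrated on a few coordinates and a few eigenvectors of the quadratic part. The eigenvectors relevant at accuracy $\kappa$ have eigenvalues of order $\kappa^2$ or more, so they become visible when $\sqrt{d/n}\lesssim\kappa^2$. Second moments therefore show where to look for a cubic change, even when they do not change themselves. A matching construction shows that, before this point, nonnegativity gives no improvement in rate.

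\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A one-sided coefficient inequality.} The tensor $A(f)$ has an expansion in two orthonormal bases whose coefficients have $\ell_{3/2}$ norm $O(\log^3d)$. The expansion is stable when the second basis is estimated, and no eigengap is needed (Theorem~\ref{thm:structure}).
\item \textbf{The detection boundary up to constants.} The boundary is $\min\{d\kappa^{-4},d^{3/2}\kappa^{-2}\}$. It is attained in polynomial time outside a logarithmic window at the elbow $\kappa=d^{-1/4}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower}).
\item \textbf{Localization at every sample size.} The minimax error is $\min\{n,\kappa^{-2}+N/(n\kappa^4)\}$. At $n\asymp d\kappa^{-4}$, the effective dimension $N$ drops from $d^3$ to $\min\{d,\kappa^{-2}\}^3$, the latter up to logarithms.
\item \textbf{Three estimation regimes.} One eigendecomposition and one Lasso estimate $A(f)$ at the minimax rate up to logarithms, until the sample mean takes over at $n\approx d^4$ (Theorem~\ref{thm:estimation}).
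\end{enumerate}

\paragraph{Related work.}
The tensor representation and its directional moment bounds are due to \citet{ZC}. \citet{Luo} localize moment changes of any fixed order for dependent sub-Gaussian data, measuring the jump in injective norm. At order three their condition also contains $d^{3/2}/\kappa$, and their statistic is a tensor norm. \citet{THZ} give low-degree evidence of a computational barrier for detecting higher-order cumulants of general distributions. Our hypothesis is different from those of these papers. For Gaussian mean changes, sharp detection rates are given by \citet{LGS}.

The coefficient inequalities of \citet{Lit} and \citet{BH} concern polynomials bounded on both sides; see \citet{DMP} and \citet{Iv} for the Boolean cube. \citet{EI} used them to learn bounded low-degree functions from $O(\log d)$ samples, and \citet{EIS} proved that order optimal. Those results do not cover nonnegative polynomials of mean one, whose supremum can grow with $d$. Our proofs use the sine rounding of \citet{Kri}, a change of density in the spirit of \citet{Lew}, random polynomials \citep{Kah}, the second-moment method \citep{IS}, and the chain-rule argument of \citet{YB}.

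\section{Cubic densities as symmetric tensors}

\subsection{The Legendre feature tensor}
We recall the construction of \citet{ZC}. Let $\mu$ be the uniform probability measure on $[-1,1]^d$. Let $\phi_j$ be the orthonormal Legendre polynomials, so that $\phi_1(x)=\sqrt3x$ and $|\phi_j|\le\sqrt{2j+1}$. For a density $f$ relative to $\mu$, put
\[
 \psi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i),\qquad
 \theta_\alpha=\E_f\psi_\alpha(X),\qquad
 P_3f=\sum_{|\alpha|\le3}\theta_\alpha\psi_\alpha .
\]
Set $p=d+1$ and index $\R^p$ by $0,\ldots,d$. The symmetric tensor $H_3(x)$ is determined by
\begin{equation}\label{eq:H}
 H_3(x)[u,u,u]=\sum_{|\alpha|\le3}\psi_\alpha(x)
 \sqrt{\frac{6}{(3-|\alpha|)!\,\alpha!}}\;a^{3-|\alpha|}b^\alpha,
 \qquad u=(a,b)\in\R\times\R^d,
\end{equation}
and $A(f)=\E_fH_3(X)$. The encoding is isometric: $\|A(f)-A(g)\|_\F=\|P_3(f-g)\|_{L^2(\mu)}$, and $\E_\mu\ip{H_3(X)}{Q}^2=\|Q\|_\F^2$ for symmetric $Q$.

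\begin{assumption}[Projection bounded below]\label{ass}
Each density satisfies $\|f\|_{L^2(\mu)}\le B$ and $P_3f\ge-B$ on $[-1,1]^d$.
\end{assumption}

Write $\cF$ for this class and $\cC$ for the densities that are polynomials of degree at most three. Hypercontractivity \citep[Section~3]{MOO} gives, for a polynomial $Q$ of degree $j\le3$,
\begin{equation}\label{eq:hyper}
 \|Q\|_{L^q(\mu)}\le Cq^{j/2}\|Q\|_{L^2(\mu)},\qquad q\ge2.
\end{equation}
Since $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it follows that $\cC\subset\cF$ once $B$ exceeds a numerical constant. We fix such a $B$. By Cauchy--Schwarz, \eqref{eq:hyper} also holds with $L^q(f)$ on the left for $f\in\cF$. In particular, the covariance operator of $H_3(X)$ has norm at most $C$.

Throughout, $c,C>0$ depend only on $B$. We take $d$ larger than a numerical constant, $\kappa$ smaller than a numerical constant, and $n\ge12$.

\subsection{The one-change model}
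The observations $X_1,\ldots,X_n$ are independent. Under the null hypothesis they share an unknown density in $\cF$. Under the alternative, $X_i\sim f_0$ for $i\le\eta$ and $X_i\sim f_1$ for $i>\eta$, where
\[
 f_0,f_1\in\cF,\qquad n/3\le\eta\le2n/3,\qquad
 D=A(f_1)-A(f_0),\qquad \|D\|_\F\ge\kappa .
\]
The \emph{risk} of a test is the sum of its two worst-case error probabilities. The minimax localization error $\mathfrak R$ is the least $t$ for which some estimator satisfies $\Pp(|\widehat\eta-\eta|\le t)\ge2/3$ under every alternative. Rates are expressed through
\[
 \varrho(N)=\min\Big\{n,\ \frac1{\kappa^2}+\frac{N}{n\kappa^4}\Big\}.
\]

\section{A one-sided Bohnenblust--Hille inequality}

\subsection{The quadratic slice}
Fix $f\in\cF$ and write $A=A(f)$. Define the symmetric $p\times p$ matrix $M$ by $M_{ij}=A_{0ij}$ for $i,j\ge1$, with zeros in row and column $0$. It holds exactly the degree-two coefficients of $f$. Put
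\[
 |M|=(M^2)^{1/2},\qquad \|u\|_M=\|u\|_\infty+(u^\top|M|u)^{1/2}.
\]

\begin{lemma}[The quadratic slice controls the tensor]\label{lem:slice}
Under Assumption~\ref{ass}, $\tr|M|\le C$, and
\begin{equation}\label{eq:trilinear}
 |A[u,v,w]|\le C\|u\|_M\|v\|_M\|w\|_M\qquad\text{for all }u,v,w\in\R^p.
\end{equation}
\end{lemma}

\subsection{Sparsity in two bases}
For a symmetric matrix $\widehat M$ with an orthonormal eigenbasis $u_1,\ldots,u_p$, define the dictionary
\[
 \Omega=(\omega_1,\ldots,\omega_{2p})=(e_0,\ldots,e_d,u_1,\ldots,u_p).
\]
For an array $S\in(\R^{2p})^{\otimes3}$, write $\Omega^{\otimes3}S=\sum_{a,b,c}S_{abc}\,\omega_a\otimes\omega_b\otimes\omega_c$, and let $S_a=(S_{abc})_{b,c}$ be its $a$th slice.

\begin{theorem}[One-sided coefficient inequality]\label{thm:structure}
Let $f\in\cF$ and $\|\widehat M-M\|_\op\le\delta$. There is a symmetric array $S$ such that
\begin{equation}\label{eq:structure}
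 \sum_{a=1}^{2p}\|S_a\|_\F\le C\log^3d,
 \qquad
 \|A(f)-\Omega^{\otimes3}S\|_\F^2\le C\delta .
\end{equation}
\end{theorem}

The proof builds $S$ by weighted ridge regression on the dictionary. A fixed-point argument chooses the weights so that the dual random vectors have small coordinates. These vectors can then be inserted in \eqref{eq:trilinear}.

For $\widehat M=M$ the expansion is exact. The inequality of \citet{Blei} states that $\|S\|_{\ell_{3/2}}\le\sum_a\|S_a\|_\F$ for symmetric $S$, so \eqref{eq:structure} gives the Bohnenblust--Hille exponent $3/2$. We use the following consequence.

\begin{corollary}[Low multilinear rank]\label{cor:rank}
In the setting of Theorem~\ref{thm:structure}, for every integer $s\ge1$ there are a set $J$ with $|J|\le s$ and a symmetric $S'$ supported on $J^3$ such that
\[
 \|A(f)-\Omega^{\otimes3}S'\|_\F^2\le C\Big(\delta+\frac{\log^6d}{s}\Big),
 \qquad \|S'\|_{\ell_1}\le Cs\log^3d .
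\]
\end{corollary}

\begin{remark}[Neither basis suffices alone]
For $f=3d^{-1}(\sum_ix_i)^2$, the slice norms in the coordinate basis sum to order $\sqrt d$, and the $\ell_{3/2}$ norm has order $d^{1/3}$. For $f=1+\phi_3(x_1)/\sqrt7$ we have $M=0$. In an eigenbasis with $|\ip{u_j}{e_1}|=p^{-1/2}$ for all $j$, the slice norms again sum to order $\sqrt d$.
\end{remark}

\section{Estimation, detection and localization}

\subsection{A polynomial-time estimator}
Split an i.i.d.\ sample of size $n$ in half. On the first half, compute the empirical version $\widehat M$ of $M$ and its dictionary $\Omega$. On the second half, compute the mean $\overline H$ of the tensors $H_3(X_i)$. With $\lambda=C\sqrt{(\log d)/n}$, solve
\begin{equation}\label{eq:lasso}
 \widehat S\in\operatorname*{arg\,min}_{S\text{ symmetric}}
 \big\{\|\overline H-\Omega^{\otimes3}S\|_\F^2+2\lambda\|S\|_{\ell_1}\big\},
 \qquad \widehat A=\Omega^{\otimes3}\widehat S .
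\end{equation}
This is a convex quadratic program in $O(d^3)$ variables.

\begin{theorem}[Estimation]\label{thm:estimation}
Let $f\in\cF$ and $n\ge d$. With probability at least $0.99$,
\[
 \|\widehat A-A(f)\|_\F^2\le C\big(\sqrt{d/n}+n^{-1/4}\log^5d\big).
\]
With the same probability, $\|\overline H-A(f)\|_\F^2\le Cd^3/n$.
\end{theorem}

\subsection{From a subspace to a change point}
The first and last $\lfloor n/3\rfloor$ observations contain no change. Split each of these two anchor blocks into three folds of equal size, discarding any remainder. The first folds will supply candidate subspaces for $D$. As in the refinement step of \citet{ZC}, we then learn a direction and solve a scalar problem on fresh data.

\begin{lemma}[Selection and localization]\label{lem:select}
Fix a family of at most $e^x$ subspaces of $\Sym^3(\R^p)$, each of dimension at most $N$, where $x,N\ge1$. Suppose $n\kappa^2\ge C(x+\sqrt{Nx})$. There is a procedure that does not use the first folds and has the following properties.
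\begin{enumerate}
\item[(i)] Under the null hypothesis it accepts with probability at least $0.9$.
\item[(ii)] Under an alternative for which some subspace is within $\kappa/2$ of $D$, with probability at least $0.9$ it rejects and returns $\widehat\eta$ with $|\widehat\eta-\eta|\le C\varrho(N)$.
\end{enumerate}
Its running time is polynomial in $n$, $d$ and $e^x$.
\end{lemma}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] If $n\ge C\min\{d\kappa^{-4},d^{3/2}\kappa^{-2}\}$, some test has risk at most $1/3$. For $\kappa\le d^{-1/4}$ it runs in polynomial time.
\item[(b)] For all $n$, $\mathfrak R\le C\varrho(d^3)$. If $n\ge Cd\kappa^{-4}$, then $\mathfrak R\le C\varrho\big(\min\{d,\kappa^{-2}\log^{13}d\}^3\big)$.
\item[(c)] If $\kappa\ge d^{-1/4}\log^5d$ and $n\ge Cd\kappa^{-4}$, a polynomial-time procedure has risk at most $1/3$ and satisfies $|\widehat\eta-\eta|\le C\kappa^{-2}$ with probability at least $2/3$.
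\end{enumerate}
\end{theorem}

\section{Matching lower bounds with a hidden cubic jump}

\subsection{The construction}\label{sec:construction}
Suppose first that $\kappa^{-2}\le d$. Put $k=\lfloor d/3\rfloor$. Let $\gamma$ be the joint law of independent vectors $z,z'\sim N(0,I_k)$ and $y$ uniform on $\{\pm1\}^k$. For an integer $m\le k/4$, draw the following parameters independently.
\begin{itemize}
\item Two uniformly distributed $k\times m$ matrices $U,V$ with orthonormal columns.
\item Indices $i_1,\ldots,i_m$, uniform in $m$ fixed disjoint subsets of $\{1,\ldots,k\}$ of size $\lfloor k/m\rfloor$.
\item Uniform sign matrices $\Xi_1,\ldots,\Xi_m\in\{\pm1\}^{m\times m}$, conditioned on
\begin{equation}\label{eq:good}
 \max_{\sigma\in\{\pm1\}^m}\Big\|\sum_j\sigma_j\Xi_j\Big\|_\op\le16m .
\end{equation}
\end{itemize}
With $r=\|U^\top z\|_2^2/m$, $r'=\|V^\top z'\|_2^2/m$ and $0<\tau\le1/128$, define
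\begin{equation}\label{eq:construction}
 \varphi_0=1+\frac{r+r'-2}{16},\qquad
 g=\frac{\tau}{m^2}\sum_{j=1}^my_{i_j}\,z^\top U\Xi_jV^\top z',\qquad
 \varphi_1=\varphi_0+g .
\end{equation}
By \eqref{eq:good}, $|g|\le16\tau\sqrt{rr'}\le(r+r')/16$. Hence $\varphi_0,\varphi_1\ge7/8$, and both are densities relative to $\gamma$.

Let $\sK$ be the Markov kernel that independently replaces each coordinate $\zeta$ of $(y,z,z')$ by a point of $[-1,1]$ with density $1+\sgn(\zeta)x$ relative to the uniform law. It fills the other $d-3k$ coordinates uniformly. On densities, $\sK$ acts by
\[
 1\mapsto1,\qquad z_i^2\mapsto1,\qquad
 z_iz_j\mapsto\tfrac2\pi x_{k+i}x_{k+j}\ \ (i\ne j),\qquad
 y_iz_jz'_l\mapsto\tfrac2\pi x_ix_{k+j}x_{2k+l},
\]
and likewise on quadratics in $z'$. Thus $f_j=\sK\varphi_j$ lies in $\cC$. The jump $f_1-f_0$ has no component of degree at most two, and its norm is $2\tau/(\pi\sqrt{27m})$. Take
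\[
 m=\Big\lfloor\frac{1}{27(64\pi)^2\kappa^2}\Big\rfloor\in[1,k/4]
\]
and choose $\tau\le1/128$ so that this norm equals $\kappa$.

\begin{theorem}[Indistinguishable change locations]\label{thm:hidden}
Let $N=d^3$ if $n\le cd\kappa^{-4}$, and let $N=\min\{d,\kappa^{-2}\}^3$ otherwise. There is a prior on pairs $f_0,f_1\in\cC$, with equal coefficients through degree two and $\|f_1-f_0\|_{L^2(\mu)}=\kappa$, that has the following property. If $\Pp_\eta$ denotes the resulting law of the data with a change at $\eta\in\{0,\ldots,n\}$, then
\[
 \TV(\Pp_\eta,\Pp_{\eta'})\le\frac1{10}
 \qquad\text{whenever}\qquad|\eta-\eta'|\le\frac{cN}{n\kappa^4}.
\]
\end{theorem}

The prior is \eqref{eq:construction} when $n\le cd\kappa^{-4}$ and $\kappa^{-2}\le d$. Otherwise it is a random bounded cubic. The difficulty in the first case is that the quadratic term needed for positivity can be detected before its eigenvectors can be found. The null law therefore cannot be replaced by $\mu^{\otimes n}$. We instead reveal a separate sample that carries almost all of the quadratic term, and apply the second-moment method to the posterior.

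\subsection{Minimax rates}
\begin{corollary}[Lower bounds]\label{cor:lower}
The following hold even when all densities are known to lie in $\cC$.
\begin{enumerate}
\item[(a)] If $n\le c\min\{d\kappa^{-4},d^{3/2}\kappa^{-2}\}$, every test has risk at least $2/3$.
\item[(b)] For all $n$, $\mathfrak R\ge c\varrho(\min\{d,\kappa^{-2}\}^3)$. If $n\le cd\kappa^{-4}$, then $\mathfrak R\ge c\varrho(d^3)$.
\item[(c)] For every estimator $\widetilde A$ based on $n\ge d$ i.i.d.\ observations, there is an $f$ for which, with probability at least $1/20$,
\[
 \|\widetilde A-A(f)\|_\F^2\ge c\min\big\{\sqrt{d/n}+n^{-1/4},\ d^3/n\big\}.
\]
\end{enumerate}
\end{corollary}

Table~\ref{tab} collects the matching bounds. In particular, for $\kappa\ge d^{-1/4}\log^5d$, multiplying $n$ by a constant takes the localization error from order $n$ to order $\kappa^{-2}$, which is the rate when both densities are known.

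\begin{table}[ht]
\centering
\caption{Minimax rates over $\cC$ and over $\cF$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & Regime & Rate & Sharp up to\\
\midrule
Detection sample size & $\kappa\ge d^{-1/4}$ & $d\kappa^{-4}$ & constants\\
 & $\kappa\le d^{-1/4}$ & $d^{3/2}\kappa^{-2}$ & constants\\
\addlinespace
Localization error & $n\le cd\kappa^{-4}$ & $\varrho(d^3)$ & constants\\
 & $n\ge Cd\kappa^{-4}$ & $\varrho(\min\{d,\kappa^{-2}\}^3)$ & logarithms\\
\addlinespace
Squared estimation error & $d\le n\le d^2/\log^{20}d$ & $\sqrt{d/n}$ & constants\\
 & $d^2/\log^{20}d\le n\le d^4$ & $n^{-1/4}$ & logarithms\\
 & $n\ge d^4$ & $d^3/n$ & constants\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[A density bound does not help]\label{rem:bounded}
The polynomials in Section~\ref{sec:construction} are not bounded uniformly in $d$. Nevertheless, if $\kappa^{-2}\ge C\log d$, parts (a) and (b) of Corollary~\ref{cor:lower} also hold over the densities with $f\le2$ and $P_3f\ge0$. The proof is at the end of Appendix~\ref{app:lower}.
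\end{remark}

\section{Discussion and limitations}

For cubic densities, a sample size proportional to $d$ suffices for every jump of fixed size, and no tensor norm has to be computed. The cost of dropping the rank assumption is the factor $\kappa^{-4}$ in place of $\kappa^{-2}$. Below $\kappa=d^{-1/4}$, detection with fewer than order $d^{3/2}\kappa^{-2}$ observations requires a further assumption, such as low rank.

Assumption~\ref{ass} is a real restriction, because the projection of a bounded density need not be bounded below uniformly in $d$. Our results therefore do not subsume those of \citet{ZC}. We treat one balanced change in independent data, and the subspace scan uses the value of $\kappa$. We do not know whether the logarithm in Theorem~\ref{thm:structure} is necessary. For $d^{-1/4}<\kappa<d^{-1/4}\log^5d$, our optimal test uses exhaustive search and our polynomial-time tests lose a logarithmic factor.

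\appendix

\section{Proofs for the one-sided inequality}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
The integral of $P_3f$ against any probability density is at least $-B$. We use three product densities.

\emph{Diagonal of $M$.} The density $\prod_i\{1-\sgn(\theta_{2e_i})\phi_2(x_i)/\sqrt5\}$ gives $\sum_i|\theta_{2e_i}|\le\sqrt5(1+B)$. Since $M_{ii}=\theta_{2e_i}/\sqrt3$, the diagonal of $M$ has nuclear norm at most $C$.

\emph{Off-diagonal part $M^\circ$.} Its entries are $\theta_{e_i+e_j}/\sqrt6$. For a sign vector $\sigma$, average the two densities $\prod_i(1\pm\sigma_ix_i)$. This gives $\sigma^\top M^\circ\sigma\ge-\sqrt6(1+B)$.

Let $\Pi$ project onto the negative eigenspace of $M^\circ$. Entrywise powers of $\Pi$ have operator norm at most one, so the entrywise sine of $\Pi/2$ is at least $-(\sinh\frac12-\frac12)I$. Raising its diagonal entries to $1$ adds at least $I/2$ and so produces a correlation matrix. Let $\sigma$ be the sign vector of a centered Gaussian with this covariance. By the arcsine formula, $\E\sigma_i\sigma_j=\Pi_{ij}/\pi$ for $i\ne j$. Hence $\tr(M^\circ\Pi)\ge-C$. Since $\tr M^\circ=0$, we get $\tr|M^\circ|\le C$, and therefore $\tr|M|\le C$.

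\emph{The trilinear bound.} For $|t|\le1/3$, the function $\sum_{j=0}^3\phi_j(x)t^j/\sqrt{j!}$ is a density in $x$, because its nonconstant terms total at most $0.8$ in absolute value. Products of these densities give
\[
 F(b):=\sum_{|\alpha|\le3}\theta_\alpha\frac{b^\alpha}{\sqrt{\alpha!}}\ge-B
 \qquad\text{for }\|b\|_\infty\le1/3 .
\]
Let $F_j$ be the homogeneous part of degree $j$. By \eqref{eq:H}, for $u=(a,b)$,
\[
 A[u,u,u]=a^3+\sqrt3a^2F_1(b)+\sqrt6aF_2(b)+\sqrt6F_3(b),
 \qquad F_2(b)=\sqrt{3/2}\;u^\top Mu .
\]
Suppose $\|u\|_M\le1/3$ and $|t|\le1$. Then $F(tb)+F(-tb)=2+2t^2F_2(b)\le4$. Both terms are at least $-B$, so $|F(tb)|\le B+4$. A univariate cubic bounded on $[-1,1]$ has bounded coefficients. Thus $|F_j(b)|\le C$ and $|A[u,u,u]|\le C$. Homogeneity and polarization give \eqref{eq:trilinear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Put $\Lambda=\log^2p$.

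\emph{Step 1: weights.} Give an eigenvector of $\widehat M$ with eigenvalue $\widehat\lambda$ the weight $|\widehat\lambda|\mathbf 1\{|\widehat\lambda|>2\delta\}$. By Weyl's inequality for singular values, these weights sum to at most $2\tr|M|\le C$. Give $e_i$ the weight $\Lambda(\nu_i+1/p)$, where $\nu$ is a probability vector chosen in Step~2. Denote all the weights by $w_a$, so that $\sum_aw_a\le C\Lambda$. With $W=\operatorname{diag}(w_a)$, set
\[
 G=\Omega W\Omega^\top+\delta I\succ0,\qquad
 R=W\Omega^\top G^{-1},\qquad S=R^{\otimes3}A .
\]
We have $M^2\preceq2\widehat M^2+2\delta^2I$. The square root is operator monotone, so
\begin{equation}\label{eq:dominate}
 |M|\preceq\sqrt2\,(|\widehat M|+\delta I)\preceq5G .
\end{equation}

\emph{Step 2: the fixed point.} Let $\eps,\eps'\in\{\pm1\}^p$ and $\zeta,\zeta'\in\{\pm1\}^{2p}$ be independent and uniform. Define
\[
 y=R^\top\zeta,\quad y'=R^\top\zeta',\quad
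 h=G^{-1}A[\cdot,\eps,\eps'],\quad \bar h=G^{-1}A[\cdot,y,y'].
\]
Write $\cE(v)=\E\,v^\top Gv$ and
\[
 \chi_i(\nu)=\sum_{v\in\{y,h,\bar h\}}\frac{\E v_i^2}{1+\cE(v)} .
\]
The map $\chi$ is continuous on the simplex. Apply Kakutani's fixed-point theorem to $\nu\mapsto\operatorname{arg\,max}_{\nu'}\ip{\nu'}{\chi(\nu)}$. It gives a $\nu$ with $\max_i\chi_i(\nu)=\sum_i\nu_i\chi_i(\nu)$. Since $G\succeq\Lambda\operatorname{diag}(\nu)$, this sum is at most $3/\Lambda$. For this $\nu$, each $v\in\{y,h,\bar h\}$ satisfies
\[
 \max_i\E v_i^2\le3\{1+\cE(v)\}/\Lambda .
\]
The coordinates of $v$ are polynomials of degree at most two in independent signs. Bonami's inequality $\|v_i\|_{L^q}\le(q-1)\|v_i\|_{L^2}$ with $q=4\log p$ gives
\[
 (\E\|v\|_\infty^4)^{1/4}\le p^{1/q}q\max_i\|v_i\|_{L^2}\le C\sqrt{1+\cE(v)} .
\]
The same inequality with $q=4$, applied to the coordinates of $G^{1/2}v$, gives $\|v^\top Gv\|_{L^2}\le9\cE(v)$. Together with \eqref{eq:dominate}, this yields
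\begin{equation}\label{eq:admissible}
 (\E\|v\|_M^4)^{1/4}\le C\sqrt{1+\cE(v)},\qquad v\in\{y,h,\bar h\}.
\end{equation}
Also $(\E\|\eps\|_M^4)^{1/4}\le1+\sqrt{3\tr|M|}\le C$.

\emph{Step 3: the three energies.} Since $G\succeq w_a\omega_a\omega_a^\top$, we have $w_a\omega_a^\top G^{-1}\omega_a\le1$. Hence
\[
 \cE(y)=\sum_aw_a^2\,\omega_a^\top G^{-1}\omega_a\le\sum_aw_a\le C\Lambda .
\]
By \eqref{eq:trilinear}, H\"older's inequality and \eqref{eq:admissible},
\[
 \cE(h)=\E A[h,\eps,\eps']\le C\sqrt{1+\cE(h)},\qquad
 \cE(\bar h)=\E A[\bar h,y,y']\le C\Lambda\sqrt{1+\cE(\bar h)} .
\]
Therefore $\cE(h)\le C$ and $\cE(\bar h)\le C\Lambda^2$.

\emph{Step 4: conclusion.} We have $\zeta^\top S_a\zeta'=A[w_aG^{-1}\omega_a,y,y']=w_a\ip{\omega_a}{\bar h}$. By Cauchy--Schwarz,
\[
 \sum_a\|S_a\|_\F=\sum_aw_a\big(\E\ip{\omega_a}{\bar h}^2\big)^{1/2}
 \le\Big(\sum_aw_a\Big)^{1/2}\cE(\bar h)^{1/2}\le C\Lambda^{3/2}.
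\]
Finally, $\Omega R=I-\delta G^{-1}$ is a contraction. Telescoping over the three modes and using $G\succeq\delta I$,
\[
 \|A-\Omega^{\otimes3}S\|_\F^2\le9\|(\delta G^{-1}\otimes I\otimes I)A\|_\F^2
 =9\delta^2\E\|h\|_2^2\le9\delta\,\cE(h)\le C\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $J$ index the $\min\{s,2p\}$ largest slices of $S$, and let $S'$ be the restriction of $S$ to $J^3$. Put $\Sigma=\sum_a\|S_a\|_\F$. Each slice outside $J$ has norm at most $\Sigma/s$. By symmetry,
$\|S-S'\|_\F^2\le3\sum_{a\notin J}\|S_a\|_\F^2\le3\Sigma^2/s$.
Each slice of $S'$ has at most $s^2$ nonzero entries, so $\|S'\|_{\ell_1}\le s\Sigma$. Now use $\|\Omega\|_\op=\sqrt2$ and \eqref{eq:structure}.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
For a unit vector $v\perp e_0$, the polynomial $H_3(x)[e_0,v,v]$ has degree two and $L^2(\mu)$ norm at most one. By \eqref{eq:hyper} it is subexponential under $f$. Bernstein's inequality and a $1/4$-net of size $9^d$ give $\|\widehat M-M\|_\op\le\delta:=C\sqrt{d/n}$ with probability at least $0.995$.

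Condition on the first half of the sample, and put $E=\overline H-A(f)$. For $n$ centered i.i.d.\ variables, Rosenthal's inequality in the form of \citet{Pin} gives
\[
 \Big\|\sum_iY_i\Big\|_{L^q}\le C\big(\sqrt{qn}\,\|Y_1\|_{L^2}+qn^{1/q}\|Y_1\|_{L^q}\big).
\]
Take $q=4\log p$ and use \eqref{eq:hyper}. Since $n\ge d$, each $E[\omega_a,\omega_b,\omega_c]$ has $L^q$ norm at most $C(\sqrt{q/n}+q^{5/2}n^{-3/4})\le C\sqrt{q/n}$. By Markov's inequality and a union bound, all $8p^3$ of them are at most $\lambda$ in absolute value with probability at least $0.995$.

On these events we use the standard slow-rate argument for the Lasso. Comparing the objective \eqref{eq:lasso} at $\widehat S$ and at the array $S'$ of Corollary~\ref{cor:rank},
\begin{align*}
 \|\widehat A-A\|_\F^2
 &\le\|\Omega^{\otimes3}S'-A\|_\F^2+2\ip{E}{\Omega^{\otimes3}(\widehat S-S')}
   +2\lambda(\|S'\|_{\ell_1}-\|\widehat S\|_{\ell_1})\\
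 &\le\|\Omega^{\otimes3}S'-A\|_\F^2+4\lambda\|S'\|_{\ell_1}
 \le C\big(\delta+s^{-1}\log^6d+\lambda s\log^3d\big).
\end{align*}
The choice $s=\lceil(\lambda^{-1}\log^3d)^{1/2}\rceil$ gives $C(\delta+n^{-1/4}\log^{19/4}d)$. The last claim follows from $\E\|E\|_\F^2\le Cp^3/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Constants are chosen so that each of the three steps fails with probability at most $0.03$.

\emph{Directions.} Let $\overline D$ be the right-minus-left difference of the means of $H_3$ on the second folds. It has mean $D$ and covariance at most $(C/n)I$. For each subspace, with projection $\Pi$, put $Q=\Pi\overline D/\|\Pi\overline D\|_\F$, with $0/0=0$. In case (ii), one subspace has $\rho:=\|\Pi D\|_\F\ge\kappa/2$. For this subspace, Chebyshev's and Markov's inequalities give $\ip{\Pi\overline D}{D}\ge\rho^2/2$ and $\|\Pi\overline D\|_\F^2\le C(\rho^2+N/n)$. Its direction therefore satisfies
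\[
 \ip QD\ge\xi:=c\kappa^2(\kappa^2+N/n)^{-1/2}.
\]

\emph{Selection.} On the third folds, estimate the left and right means of every $\ip{H_3(X)}{Q}$ by the median of $\lceil Cx\rceil$ block means. The variances are at most $C$. By Chebyshev's and Hoeffding's inequalities and a union bound, all errors are at most $\epsilon:=C\sqrt{x/n}$. The hypothesis on $n\kappa^2$ ensures $\epsilon\le\xi/16$. Reject if the largest estimated difference exceeds $2\epsilon$. This accepts under the null and rejects in case (ii). In case (ii), the maximizing direction $\widehat Q$ has $\ip{\widehat Q}{D}\ge3\xi/4$.

\emph{Localization.} Let $Y_i$ be $\ip{H_3(X_i)}{\widehat Q}$ minus the midpoint of its two estimated means. Condition on the anchor blocks. The remaining $Y_i$ are independent with variance at most $C$. Their mean is at most $-\xi/4$ up to $\eta$ and at least $\xi/4$ afterwards. With $n_0=\lfloor n/3\rfloor$, let $\widehat\eta$ minimize $\sum_{n_0<i\le t}Y_i$ over $n_0\le t\le n-n_0$. If $|\widehat\eta-\eta|\ge\ell$, then for some $j\ge\ell$ the centered sum of the $j$ terms on one side of $\eta$ has absolute value at least $j\xi/4$. By the H\'ajek--R\'enyi inequality, this has probability at most $C/(\ell\xi^2)$. Take $\ell=\lceil C\xi^{-2}\rceil$.
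\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Lemma~\ref{lem:select} to three families, conditionally on the first folds.

\emph{The whole space.} Here $x=1$ and $N\le p^3$. If $n\kappa^2\ge Cd^{3/2}$, the lemma gives a polynomial-time test and $\mathfrak R\le C\varrho(d^3)$. For smaller $n$ we have $\varrho(d^3)\ge cn$, so the localization bound is trivial.

\emph{Subspaces spanned by atoms.} Let $n\ge Cd\kappa^{-4}$. If $\kappa^{-2}\log^{13}d>d$, then $n\kappa^2\ge Cd^2/\log^{13}d$, and the previous case gives (a) and (b). Otherwise compute a dictionary from each of the two first folds, and put $s=\lceil C\kappa^{-2}\log^6d\rceil$. Take all spaces $\Sym^3(\mathcal W)$ with $\mathcal W$ spanned by at most $2s$ of the $4p$ atoms.

With probability at least $0.99$, both matrix errors are at most $C\sqrt{d/n}\le c\kappa^2$. Corollary~\ref{cor:rank} then approximates each $A(f_j)$ within $\kappa/4$ using $s$ atoms. Hence one of the spaces is within $\kappa/2$ of $D$. Here $N\le8s^3$ and $x\le Cs\log d$, so
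\[
 x+\sqrt{Nx}\le Cs^2\log d\le C\kappa^{-4}\log^{13}d\le Cd\kappa^{-2}.
\]
The lemma applies, which completes (a) and (b).

\emph{One estimated line.} Under (c), $n\ge Cd\kappa^{-4}\ge C\kappa^{-8}\log^{20}d$. By Theorem~\ref{thm:estimation}, the first folds give estimates $\widehat A_0,\widehat A_1$ with errors at most $\kappa/4$, with probability at least $0.98$. Apply the lemma to the span of $\widehat A_1-\widehat A_0$, with $x=N=1$.
\end{proof}

\section{Proofs of the minimax lower bounds}\label{app:lower}

\subsection{A reduction with side information}
Let $q_*,q_0,q_1$ be densities relative to a probability measure $\gamma$, all depending on a random parameter $\vartheta$. Suppose $f_j=\sK\{(q_*+q_j)/2\}$ for a fixed kernel $\sK$. Given $\vartheta$, let $Z=(Z_1,\ldots,Z_n)$ be i.i.d.\ from $q_*$, and independently let $Y_1,\ldots,Y_{2n}$ be i.i.d.\ pairs from $q_0\otimes q_1$. Define
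\[
 I_t=\KL\big(\Law(Z,Y_1,\ldots,Y_t)\,\big\|\,\Law(Z)\otimes\gamma^{\otimes2t}\big).
\]
A tilde marks quantities computed from a second parameter $\widetilde\vartheta$. Inner products of functions are taken in $L^2(\gamma)$.

\begin{lemma}\label{lem:reduction}
If $|\eta-\eta'|=\ell$, then $\TV(\Pp_\eta,\Pp_{\eta'})\le2\sqrt{\ell I_{2n}/n}$. Moreover, if $\vartheta,\widetilde\vartheta$ are independent draws from the posterior given $Z$, then
\begin{equation}\label{eq:replica}
 I_{2n}\le\E\log\E[e^\Psi\mid Z],\qquad
 \Psi=2n\sum_{j=0}^1\ip{q_j-1}{\widetilde q_j-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell\ge1$. By the chain rule, $I_{t+\ell}-I_t$ is the divergence of $\Law(Z,Y_1,\ldots,Y_{t+\ell})$ from the law in which the last $\ell$ pairs are replaced by independent draws from $\gamma^{\otimes2}$. The range $[n,2n]$ contains at least $n/(2\ell)$ disjoint increments of this kind. Fix $t\ge n$ whose increment is at most $2\ell I_{2n}/n$.

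To simulate $X_i\sim f_j$, toss a fair coin and apply $\sK$ either to $Z_i$ or to component $j$ of a pair reserved for $i$. Reserve the last $\ell$ pairs for the indices between $\eta$ and $\eta'$, and distinct earlier pairs for the other indices. This produces either $\Pp_\eta$ or $\Pp_{\eta'}$. After the replacement, the two simulations have the same law. Two applications of Pinsker's inequality prove the first claim.

For the second claim, condition on $Z$ and use $\KL\le\log(1+\chi^2)$. The conditional value of $1+\chi^2$ is $\E[\ip{q_0}{\widetilde q_0}^{2n}\ip{q_1}{\widetilde q_1}^{2n}\mid Z]$, which is at most $\E[e^\Psi\mid Z]$.
\end{proof}

\subsection{Three auxiliary estimates}
\begin{lemma}\label{lem:aux}
Let $U,\widetilde U$ be $k\times m$ matrices with orthonormal columns, $m\le k/4$, and put $\Gamma=U^\top\widetilde U$.
\begin{enumerate}
\item[(i)] If $z\sim N(0,I_k)$ and $h$ is a rotation-invariant function on $\R^m$ with $v=\operatorname{Var}h(U^\top z)<\infty$, then $\operatorname{Cov}\{h(U^\top z),h(\widetilde U^\top z)\}\le v\|\Gamma\|_\F^2/m$.
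\item[(ii)] If $U$ is uniformly distributed, then $\E\exp(k\|\Gamma\|_\F^2/16)\le2^{m^2/2}$.
\item[(iii)] If $\eps,\eps'$ are independent uniform sign vectors and $Q$ is a matrix with $\|Q\|_\F^2\le1/2$, then $\E\exp(\eps^\top Q\eps')\le\exp(\|Q\|_\F^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The Hermite component of $h$ of order $j$ corresponds to a symmetric tensor invariant under the orthogonal group. This tensor vanishes for odd $j$. For even $j$ it is a multiple of $\E\xi^{\otimes j}$, with $\xi$ uniform on the unit sphere of $\R^m$. Let $\xi'$ be an independent copy. For even $j\ge2$, the correlation between the two components of order $j$ is
\[
 \frac{\E(\xi^\top\Gamma\xi')^j}{\E(\xi^\top\xi')^j}
 =\E\|\Gamma\xi'\|_2^j\le\E\|\Gamma\xi'\|_2^2=\frac{\|\Gamma\|_\F^2}{m}.
\]
Components of different orders are orthogonal, so summing proves (i).

(ii) Realize $U$ as the polar factor of a standard Gaussian $k\times m$ matrix $G$. By invariance, $\E[G\mid U]=aU$, where $a$ is the expected average singular value of $G$. Gordon's bound on the smallest singular value gives $a\ge\sqrt k-\sqrt m\ge\sqrt k/2$. By Jensen's inequality, the expectation in (ii) is at most $\E\exp(\|G^\top\widetilde U\|_\F^2/4)=2^{m^2/2}$.

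(iii) Since $\cosh t\le e^{t^2/2}$, replacing $\eps$ and then $\eps'$ by standard Gaussian vectors increases the expectation. The result is $\det(I-Q^\top Q)^{-1/2}\le\exp(\|Q\|_\F^2)$.
\end{proof}

\subsection{The two priors}
\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
By Lemma~\ref{lem:reduction} and $|\eta-\eta'|\le n$, it suffices to find a representation with
\begin{equation}\label{eq:target}
 I_{2n}\le10^{-3}+Cn^2\kappa^4/N .
\end{equation}

\noindent\textbf{Case 1: $n\le cd\kappa^{-4}$ and $\kappa^{-2}\le d$.}
Use the prior of Section~\ref{sec:construction}. Since $m\asymp\kappa^{-2}$, the ratio $\beta=n/(km^2)$ can be made as small as needed by decreasing $c$. For fixed $\sigma$ and unit vectors $a,b$, Hoeffding's inequality bounds the unconditioned probability of $a^\top(\sum_j\sigma_j\Xi_j)b>8m$ by $e^{-32m}$. Two $1/4$-nets of size $9^m$ then show that \eqref{eq:good} fails with probability at most $162^me^{-32m}\le e^{-26}$.

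\emph{Step 1: splitting the densities.} Let $h_1(r)$ and $h_2(r)$ be the centered versions of $\min\{r,2\}$ and $(r-2)_+$. Then $h_1+h_2=r-1$, $h_1\ge-1$ and $h_2\ge r-3$. Set
\[
 q_*=1+\frac{h_1(r)+h_1(r')}8,\qquad
 q_0=1+\frac{h_2(r)+h_2(r')}8,\qquad q_1=q_0+2g .
\]
All three are at least $1/4$, because $2|g|\le(r+r')/8$. They integrate to one, and $\varphi_j=(q_*+q_j)/2$. Since $mr\sim\chi^2_m$, we have $\operatorname{Var}h_1\le2/m$ and $\operatorname{Var}h_2\le\E(r-1)^6\le Cm^{-3}$.

\emph{Step 2: overlaps.} Put $\Gamma_1=U^\top\widetilde U$, $\Gamma_2=V^\top\widetilde V$ and $T=k(\|\Gamma_1\|_\F^2+\|\Gamma_2\|_\F^2)$. Lemma~\ref{lem:aux}(i) gives
\begin{equation}\label{eq:even}
 n\ip{q_*-1}{\widetilde q_*-1}\le C\beta T,\qquad
 n\ip{q_0-1}{\widetilde q_0-1}\le C\beta T/m^2 .
\end{equation}
Since $g$ is odd in $y$, it follows that $\Psi\le C\beta T/m^2+8n\ip g{\widetilde g}$. Write $\Xi(y)=\sum_jy_{i_j}\Xi_j$. Then
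\begin{equation}\label{eq:odd}
 \ip g{\widetilde g}
 =\frac{\tau^2}{m^4}\,\E_y\ip{\Xi(y)}{\Gamma_1\widetilde\Xi(y)\Gamma_2^\top}
 =\frac{\tau^2}{m^4}\sum_{j=1}^m\mathbf 1\{i_j=\tilde\imath_j\}
   \ip{\Xi_j}{\Gamma_1\widetilde\Xi_j\Gamma_2^\top}.
\end{equation}
By \eqref{eq:good}, the middle expression is at most $256\tau^2m^{-2}\|\Gamma_1\|_\F\|\Gamma_2\|_\F$. Hence $\Psi\le C\beta T$ for all pairs of parameters. We split \eqref{eq:replica} at $T=Km^2$, where $K$ is a large numerical constant.

\emph{Step 3: small overlap.} Fix the four frames with $T\le Km^2$. The law of $Z$ depends only on $(U,V)$, so the indices and sign matrices keep their prior law under the posterior. Drop the conditioning \eqref{eq:good}, at the cost of a factor $(1-e^{-26})^{-2}$. The $m$ terms on the right of \eqref{eq:odd} are then independent. Each is present with probability at most $2m/k$. After multiplication by $8n$, each present term is a bilinear form in independent signs with Frobenius norm
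\[
 8n\tau^2m^{-4}\|\Gamma_1\|_\F\|\Gamma_2\|_\F\le K\beta .
\]
For $K\beta\le1/2$, Lemma~\ref{lem:aux}(iii) yields
\begin{align*}
 \E[e^\Psi\mathbf 1\{T\le Km^2\}\mid Z]
 &\le(1-e^{-26})^{-2}e^{CK\beta}\Big\{1+\frac{2m}{k}\big(e^{K^2\beta^2}-1\big)\Big\}^m\\
 &\le(1-e^{-26})^{-2}\exp\big(CK\beta+4K^2\beta^2m^2/k\big)=:\Phi .
\end{align*}

\emph{Step 4: large overlap.} Let $L=\prod_iq_*(Z_i)$, and let $\overline L$ be its prior mean, which is the density of $Z$. Write $\E_0$ for expectation over two independent draws from the prior, and put
\[
 \Theta(Z)=\E_0\big[L\widetilde Le^\Psi\mathbf 1\{T>Km^2\}\big].
\]
By Bayes' formula, $\E[e^\Psi\mid Z]\le\Phi+\Theta/\overline L^2$. Since $\Phi\ge1$ and $\log(1+t)\le\sqrt t$,
\[
 I_{2n}\le\log\Phi+\int\overline L\,\frac{\sqrt\Theta}{\overline L}\,d\gamma^{\otimes n}
 \le\log\Phi+\Big(\int\Theta\,d\gamma^{\otimes n}\Big)^{1/2}.
\]
By \eqref{eq:even}, $\int L\widetilde L\,d\gamma^{\otimes n}\le e^{C\beta T}$. For small $\beta$, Step~2 and Lemma~\ref{lem:aux}(ii) therefore give
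\[
 \int\Theta\,d\gamma^{\otimes n}\le\E_0\big[e^{T/32}\mathbf 1\{T>Km^2\}\big]
 \le e^{-Km^2/32}\,\E_0e^{T/16}\le(2e^{-K/32})^{m^2}.
\]
Choose $K$ large and then $\beta$ small. Since $\beta^2m^2/k=n^2/(k^3m^2)\le Cn^2\kappa^4/d^3$, we obtain \eqref{eq:target}.

\medskip
\noindent\textbf{Case 2: all other parameters.}
Now $N=\min\{d,\kappa^{-2}\}^3$. Put $s=\min\{d,\lfloor(42\kappa)^{-2}\rfloor\}$ and $N'=\binom s3\asymp N$. For uniform signs $\eps_{ijl}$, define
\begin{equation}\label{eq:random}
 g=\frac{\kappa}{\sqrt{N'}}\sum_{i<j<l\le s}\eps_{ijl}\,\phi_1(x_i)\phi_1(x_j)\phi_1(x_l).
\end{equation}
This polynomial is multilinear, so $|g|$ is largest at a vertex. By Hoeffding's inequality, $\|g\|_\infty\le3^{3/2}\cdot4\kappa\sqrt s\le1/2$ except with probability $2^{s+1}e^{-8s}\le10^{-9}$. Condition the signs on this event. Take $\gamma=\mu$, the identity kernel, $q_*=q_0=1$ and $q_1=1+2g$, so that $f_0=1$ and $f_1=1+g$. Then \eqref{eq:replica} gives
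\[
 I_{2n}\le-2\log(1-10^{-9})+N'\log\cosh(8n\kappa^2/N')
 \le10^{-3}+32n^2\kappa^4/N' .\qedhere
\]
\end{proof}

\subsection{Consequences}
\begin{proof}[Proof of Corollary~\ref{cor:lower}]
(a) Here $N=d^3$ and $n\le cN/(n\kappa^4)$. The law $\Pp_n$ is a mixture of null laws, and $\Pp_{\lceil n/2\rceil}$ is a mixture of alternatives. By Theorem~\ref{thm:hidden}, every test has risk at least $0.9$.

(b) If two admissible locations at distance $\ell$ give mixtures at total variation distance less than $1/3$, then $\mathfrak R\ge\ell/2$. Theorem~\ref{thm:hidden} allows $\ell=\lfloor\min\{n/4,cN/(n\kappa^4)\}\rfloor$. The pair $f_0=1$, $f_1=1+\kappa\phi_3(x_1)$ of \citet{ZC} has $\KL(f_1\|f_0)\le\kappa^2$, and so allows $\ell=\lfloor\min\{n/4,c\kappa^{-2}\}\rfloor\ge1$. The larger of the two values is at least $c\varrho(N)$.

(c) Suppose $d\le n\le d^2$, and take $\kappa^2=c\sqrt{d/n}$. For small $c$, the proof of (a) applies to $2n$ observations with a change at $n$. If an estimator had error below $\kappa/4$ with probability at least $19/20$ for all $f\in\cC$, comparing its values on the two halves would give a test with total error at most $1/5$. This is a contradiction.

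Suppose $n\ge d^2$, and take $\kappa^2=c\min\{n^{-1/4},d^3/n\}$ in \eqref{eq:random}. For small $c$, we have $n\kappa^2\le N'/100$ and $N'\ge100$. At least $2^{N'-1}$ sign patterns give densities $1+g$. A Hamming ball of radius $N'/4$ contains at most $2^{N'}e^{-N'/8}$ patterns. Hence at least $e^{N'/8}/2$ of these densities are pairwise at distance at least $\kappa$ in $L^2(\mu)$. Each has divergence at most $\kappa^2$ from $\mu$. By Fano's inequality, every estimator has error at least $\kappa/2$ with probability at least $1/2$ for one of them.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:bounded}]
The densities of Case~2 and the two-point pair are already bounded by $2$. In Case~1, restrict $\varphi_j$ to $\{r,r'\le2\}$, renormalize, and apply $\sK$ to obtain $f_j^\circ$. We have $\varphi_j\le1+(r+r')/8$, and the discarded set has $\gamma$-measure at most $2e^{-cm}$. The kernel contracts both $L^2$ and $L^\infty$. Hence $f_j^\circ\le2$ and $\|f_j^\circ-f_j\|_{L^2(\mu)}\le Ce^{-cm}$.

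It follows that $\|P_3f_j^\circ-f_j\|_\infty\le Cd^{3/2}e^{-cm}$, and that each $\Pp_\eta$ moves by at most $Cne^{-cm}$ in total variation. Recall that $f_j\ge7/8$, $n\le d^3$ and $\kappa\ge d^{-1/2}$. For $m\ge C\log d$, we get $P_3f_j^\circ\ge0$, a projected jump of at least $\kappa/2$, and the total variation bound of Theorem~\ref{thm:hidden} with $1/5$ in place of $1/10$. Starting from $2\kappa$, the proofs of (a) and (b) now apply.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Blei(1979)]{Blei} R.~C. Blei. Fractional Cartesian products of sets. \emph{Ann. Inst. Fourier} 29, 1979.
\bibitem[Bohnenblust and Hille(1931)]{BH} H.~F. Bohnenblust and E.~Hille. On the absolute convergence of Dirichlet series. \emph{Ann. of Math.} 32, 1931.
\bibitem[Defant et~al.(2019)]{DMP} A.~Defant, M.~Masty{\l}o and A.~P\'erez. On the Fourier spectrum of functions on Boolean cubes. \emph{Math. Ann.} 374, 2019.
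\bibitem[Eskenazis and Ivanisvili(2022)]{EI} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. \emph{STOC}, 2022.
\bibitem[Eskenazis et~al.(2023)]{EIS} A.~Eskenazis, P.~Ivanisvili and L.~Streck. Low-degree learning and the metric entropy of polynomials. \emph{Discrete Analysis} 2023:17.
\bibitem[Ingster and Suslina(2003)]{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Ivanisvili(2026)]{Iv} P.~Ivanisvili. Polynomial growth of Bohnenblust--Hille constants on the Hamming cube. arXiv:2609.12427, 2026.
\bibitem[Kahane(1985)]{Kah} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press, 1985.
\bibitem[Krivine(1979)]{Kri} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31, 1979.
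\bibitem[Lewis(1978)]{Lew} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.
\bibitem[Liu et~al.(2021)]{LGS} H.~Liu, C.~Gao and R.~J. Samworth. Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 2021.
\bibitem[Luo et~al.(2026)]{Luo} X.~Luo, C.~Xu, H.~Xu, C.~M. Madrid Padilla and D.~Wang. Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.
\bibitem[Mossel et~al.(2010)]{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.} 171, 2010.
\bibitem[Pinelis(1994)]{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem[Tang et~al.(2026)]{THZ} R.~Tang, Y.~Han and A.~R. Zhang. Statistical and computational limits for cumulant tensor inference: A regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029, 2026.
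\bibitem[Yang and Barron(1999)]{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem[Zhang and Chen(2026)]{ZC} G.~Zhang and Z.~Chen. High-dimensional nonparametric change-point detection via low-rank degree-three density projection. arXiv:2608.15466, 2026.
\end{thebibliography}

\end{document}
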